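\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ps}{p_{\mathrm{safe}}^N}
\newcommand{\psd}{p_{\mathrm{safe},\delta}^N}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Safety Verification and Control of a Fixed Partially Observable Stochastic Hybrid System in Randomized Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the maximal probability of keeping a discrete time stochastic hybrid system in a compact set for $N$ steps, given finitely many inputs and noisy continuous observations. Lesser and Oishi gave convergent approximations of this probability, with an additive error that depends on how densely the information states are sampled. For every fixed system with Lipschitz dynamics and output maps and nondegenerate additive Gaussian noise, we give a randomized algorithm whose cost is polynomial in $N$ and $1/\epsilon$. With high probability it returns a policy and a lower bound on the safety probability of that policy, and the bound is within a factor $1-\epsilon$ of the optimum. Modes may be hidden, and no stability, observability or mixing condition is needed. For non-Gaussian kernels that are Lipschitz in total variation, with bounded observation likelihoods, we obtain the same result with additive error. Cost is counted in real arithmetic operations, with integrals of the model over grid cells taken as given. The degree of the polynomial depends on the system.
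\end{abstract}

\section{Introduction}

A controller for a safety critical system usually sees the state only through imperfect sensors. To certify it, one needs a lower bound on the probability that the state stays in a safe region, and one would like that bound to be close to the best that any controller can achieve. The work needed for such a certificate should grow moderately with the length of the mission and with the accuracy required.

For fully observed stochastic hybrid systems, safety is a control problem with multiplicative cost \cite{Abate08}, and it can be approximated by gridding \cite{Abate10} or by higher order interpolation \cite{Soudjani12}. For a partially observable discrete time stochastic hybrid system (PODTSHS), the dynamic program runs over an infinite dimensional information state \cite{Ding13}, \cite{Lesser14}. Lesser and Oishi \cite{LO} approximated this program for switched affine systems with Gaussian noise. Their finite state method has additive error of order $N(\delta^x+\delta^y+\delta^\sigma)$, apart from a truncation term \cite[Theorems 2, 5 and 6]{LO}. Here $\delta^x$ and $\delta^y$ are the state and observation grid sizes, and the sampled information states must be $\delta^\sigma$-dense.

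That result leaves two difficulties. The size of a $\delta^\sigma$-dense sample is not bounded there, and the generic bounds are exponential either in the number of grid cells or in $N$. In addition, Gaussian noise makes the safety probability decay exponentially in $N$, so a fixed additive error says nothing at long horizons.

Related guarantees exist for partially observable Markov decision processes (POMDPs) with additive cost. Approximation is hard when the model is part of the input \cite{Lusena01}, and it is tractable when the reachable beliefs have a small cover \cite{Hsu07}. On continuous spaces, quantized belief models are asymptotically optimal \cite{Saldi17}, finite windows of quantized observations are near optimal if the filter forgets its prior \cite{Kara24}, and particle tree search is near optimal at a cost exponential in the horizon \cite{Lim22}. For finite models that are part of the input, planning takes quasi-polynomial time under observability \cite{Golowich22} or decodability \cite{Dobson26}. Multilevel Monte Carlo solves discounted Bellman equations to additive error $\epsilon$ at polynomial cost, with a degree that depends on the discount \cite{Beck25}. To our knowledge, no earlier method achieves relative error for a PODTSHS at a cost polynomial in $N$ and $1/\epsilon$.

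This paper improves the guarantee of \cite{LO} in three ways. First, for Gaussian systems we give a finite state approximation with relative error. Second, we solve that approximation and synthesize a policy by a randomized algorithm that uses $(N/\epsilon)^{O(1)}$ real operations, where the system is fixed and determines the exponent. This covers the switched affine class of \cite{LO} with any mode transition kernel. Third, we obtain polynomial cost with additive error for Lipschitz kernels with bounded observation likelihoods. The main result is Theorem \ref{thm:main}.

The algorithm never builds a dense set of information states. The filter need not contract the difference between two information states, but it does smooth that difference. Given the current input and observation, a constant number of bits is therefore enough to halve an error. It follows that an information state is determined to accuracy $\epsilon/N$ by the last $L=O(\log(N/\epsilon))$ inputs and observations and $O(L)$ further bits. We cut the horizon into blocks of length $L$ and evaluate each block on a polynomial number of random observation sequences, shared by all information states that enter it. Only polynomially many information states then leave each block.

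Several ingredients come from elsewhere. Iterating a finite cover under a smoothing map is the standard construction of exponential attractors \cite{EMZ00}, and similar codes are used for estimation at a finite bit rate \cite{Liberzon18}. Dobson, Jog and Shiu \cite{Dobson26} also avoid filter stability by storing a recent window with side information; theirs has order $L\log(N/\epsilon)$ bits. Logarithmic metrics are classical in filtering \cite{LeGland04}, as are shared samples in planning \cite{Ng00}. Our estimator for a single block is a finite depth version of that in \cite{Beck25}; see also \cite{Syed23}.

Section \ref{sec:back} states the models and the problem. Section \ref{sec:finite} gives the finite state approximation, and Section \ref{sec:alg} the algorithm and main theorem. Section \ref{sec:ex} discusses an example, and Section \ref{sec:conc} concludes. The proofs are collected in the Appendix.

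\section{Background}\label{sec:back}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$ for the $\ell^1$ norm of a vector or the total variation norm of a signed measure. The Gaussian density with mean $a$ and covariance $\mathcal P$ is $\phi(\cdot;a,\mathcal P)$. For a set, $|\cdot|$ is its cardinality or Lebesgue measure. Inequalities between vectors hold entrywise. Unless stated otherwise, constants $C,C_0,C_1$ and constants in $O(\cdot)$ depend only on the system and the safe set.

\subsection{PODTSHS Models}

The state is $s_n=(x_n,q_n)\in\R^m\times\sQ$, with $m\ge1$ and $|\sQ|=N_q<\infty$. The input set $\sU$ is finite. The initial state has law $\rho$, and $s_{n+1}\sim T(\cdot|s_n,u_n)$. At each time $n\ge1$ the controller receives $y_n\sim Y(\cdot|s_n)$ in a standard Borel space $\sY$. A policy $\pi$ is a sequence of Borel maps $u_n=\pi_n(y_1,\dots,y_n)$, $0\le n<N$. The safe set $K=\bigcup_qK_q\times\{q\}$ is compact and has positive measure. We work under either of two assumptions.

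\begin{assum}[Gaussian model]\label{ass:G}
The mode follows a Borel kernel $q_{n+1}\sim T_q(\cdot|s_n,u_n)$. The observation is $y_n=(y_n^x,y_n^q)\in\R^l\times\sQ$, and
\[
x_{n+1}=\mu(x_n,q_{n+1},u_n)+v_n,\qquad y_n^x=\chi(s_n)+w_n,\qquad y_n^q\sim Y_q(\cdot|q_n).
\]
The maps $\mu$ and $\chi$ are Lipschitz in $x$. All noise sources are independent, with $v_n\sim\mathcal N(0,\mathcal V)$ and $w_n\sim\mathcal N(0,\mathcal W)$. The initial density is $\rho(x,q)=R_q(q)\phi(x;\mu_0,\mathcal P_0)$, and $\mathcal V,\mathcal W,\mathcal P_0$ are positive definite.
\end{assum}

The model of \cite{LO} has $\mu=A(q')x+g(q',u)$, $\chi=C(q)x$ and Lipschitz $T_q$. We change coordinates so that $\mathcal V=I$ and $\mathcal W=I$. Let $D\ge1$ bound $\|x\|$, $\|\mu(x,q',u)\|$ and $\|\chi(x,q)\|$ for all $(x,q)\in K$, $q'$ and $u$. Under Assumption \ref{ass:G} we set
\begin{equation}\label{eq:consts}
\nu(y)=N_q^{-1}\phi(y^x;0,2I),\qquad G=N_q2^le^{D^2/2},\qquad r=N_q\lceil8\sqrt m\,D^2\rceil^m .
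\end{equation}

\begin{assum}[Lipschitz model]\label{ass:L}
There are constants $G,h\ge1$ and a probability measure $\nu$ on $\sY$ such that, for $s\in K$, $Y(\cdot|s)$ has a jointly Borel density $\ell(y|s)\le G$ with respect to $\nu$. For all $u$ and all $s=(x,q)$, $\bar s=(\bar x,q)$ in $K$,
\[
\|T(\cdot|s,u)-T(\cdot|\bar s,u)\|_1\le h\|x-\bar x\|,\qquad \|Y(\cdot|s)-Y(\cdot|\bar s)\|_1\le h\|x-\bar x\| .
\]
\end{assum}

\subsection{Safety Problem}

Let $p^N(\pi)=\mathbb P^\pi[s_0,\dots,s_N\in K]$ and $\ps=\sup_\pi p^N(\pi)$.

\begin{prob}\label{prob}
Fix the system and $K$. Given $N\ge1$ and $\epsilon>0$, find a policy $\pi$ and a number $\underline p\le p^N(\pi)$ such that $\underline p\ge(1-\epsilon)\ps$ (relative error) or $\underline p\ge\ps-\epsilon$ (additive error).
\end{prob}

We count operations on real numbers. Arithmetic, comparison, rounding, $\exp$, $\log$, a draw from $\nu$, and an evaluation of $\mu$, $\chi$ or $\ell$ each cost one operation. As in \cite{LO}, the data of a grid cell are taken as given: finding a point of a cell, or any one of the cell integrals in Definition \ref{def:finite}, also costs one operation.

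\section{Reduction to a Finite State POMDP}\label{sec:finite}

\subsection{Finite State Model}

For $0<\delta\le1/2$, intersect each $K_q$ with the half-open cubes of a lattice with cube diameter $\delta$. Let $Z_\delta$ index the nonempty cells; under Assumption \ref{ass:G} we also discard cells of measure zero. Then $d=|Z_\delta|=O(\delta^{-m})$. Cell $z$ has a mode $q_z$, a set $K_z\subset\R^m$, and a representative point $s_z=(x_z,q_z)$ with $x_z\in K_z$.

\begin{definition}\label{def:finite}
Under Assumption \ref{ass:G}, let $t_u(q'|z)=|K_z|^{-1}\int_{K_z}T_q(q'|x,q_z,u)\,dx$ and
\begin{gather*}
\sigma_0(z)=|K_z|\rho(s_z),\qquad P_u(z',z)=|K_{z'}|\,\phi(x_{z'};\mu(x_z,q_{z'},u),I)\,t_u(q_{z'}|z),\\
\ell(y|z)=Y_q(y^q|q_z)\,\phi(y^x;\chi(s_z),(1-\delta)I)/\nu(y).
\end{gather*}
Under Assumption \ref{ass:L}, let
\[
\sigma_0(z)=\rho(K_z\times\{q_z\}),\qquad P_u(z',z)=T(K_{z'}\times\{q_{z'}\}|s_z,u),\qquad \ell(y|z)=\ell(y|s_z).
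\]
In both cases the update operator is the matrix $\Phi_{y,u}=P_u\operatorname{diag}(\ell(y|\cdot))$.
\end{definition}

The sensor variance $1-\delta$ is chosen so that the true observation density dominates the approximate one, up to a factor $e^{O(\delta)}$, even in the tails.

Given a policy and observations, define the unnormalized information states by
\begin{equation}\label{eq:filter}
\sigma_1^u=P_u\sigma_0,\qquad \sigma_{n+1}^u=\Phi_{y_n,u}\sigma_n\quad(n\ge1),\qquad \sigma_{n+1}=\sigma_{n+1}^{u_n}.
\end{equation}
Let $\E_\nu$ denote expectation over independent observations with law $\nu$. The approximate safety probabilities are $p_\delta^N(\pi)=\E_\nu\|\sigma_N\|_1$ and $\psd=\sup_\pi p^N_\delta(\pi)$.

\begin{thm}\label{thm:finite}
There is a constant $C_0\ge1$ such that the following holds for all $N$, $\delta\le1/2$ and $\pi$. Under Assumption \ref{ass:G},
\[
p^N(\pi)\ge e^{-C_0N\delta}p_\delta^N(\pi)\qquad\text{and}\qquad \psd\ge e^{-C_0N\delta}\ps .
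\]
Under Assumption \ref{ass:L}, $|p^N(\pi)-p^N_\delta(\pi)|\le C_0N\delta$.
\end{thm}

\subsection{Value Functions}

For $\sigma\in\R_+^d$ and $1\le n<N$, define
\begin{equation}\label{eq:DP}
V_N(\sigma)=\|\sigma\|_1,\qquad V_n(\sigma)=\E_\nu\max_{u\in\sU}V_{n+1}(\Phi_{y,u}\sigma).
\end{equation}
To treat both kinds of error together, we measure errors against a function $H_n$. We set $H_n=V_n$ under Assumption \ref{ass:G}, and $H_n=\|\cdot\|_1$ under Assumption \ref{ass:L}.

\begin{lem}\label{lem:value}
Under either assumption, the following hold.
\begin{enumerate}
\item[(a)] $V_n$ is nondecreasing, positively homogeneous and subadditive, and $0\le V_n\le H_n$.
\item[(b)] $\E_\nu\max_uH_{n+1}(\Phi_{y,u}\sigma)\le H_n(\sigma)$, and $H_{n+1}(\Phi_{y,u}\sigma)\le GH_n(\sigma)$ for all $y,u$.
\item[(c)] $\psd=\max_uV_1(P_u\sigma_0)$, and for every policy
\begin{equation}\label{eq:regret}
\psd-p_\delta^N(\pi)=\sum_{n=0}^{N-1}\E_\nu\Big[\max_uV_{n+1}(\sigma^u_{n+1})-V_{n+1}(\sigma_{n+1})\Big].
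\end{equation}
\end{enumerate}
\end{lem}

\section{Polynomial Time Solution with Lower Bound}\label{sec:alg}

\subsection{Rounding the information state}

Under Assumption \ref{ass:G}, let $\dist(\sigma,\hat\sigma)$, for nonnegative vectors, be the least $b\ge0$ with $e^{-b}\hat\sigma\le\sigma\le e^b\hat\sigma$. Under Assumption \ref{ass:L}, let $\dist(\sigma,\hat\sigma)=\|\sigma-\hat\sigma\|_1$ on $\R^d$. The next lemma shows that a bounded amount of information halves this distance, however fine the grid is.

\begin{lem}\label{lem:halve}
Under either assumption there is an integer $J$, independent of $\delta$, with the following property. To each $(y,u,\hat\sigma,b)$ with $b>0$ one can assign at most $J$ vectors such that, whenever $\dist(\sigma,\hat\sigma)\le b$, one of them is within distance $b/2$ of $\Phi_{y,u}\sigma$. A Borel rule finds such a vector in $O(d^2)$ operations. Under Assumption \ref{ass:G} one can take $J=5^r$.
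\end{lem}

Under Assumption \ref{ass:G}, let $\Sigma$ be the set of $\sigma\ge0$ whose density $\sigma(z)/|K_z|$ is, on each mode, either identically zero or positive with ratio of maximum to minimum at most $e^{2D^2+1}$. Under Assumption \ref{ass:L}, let $\Sigma=\R^d_+$. The Gaussian factor in $P_u$ lies in $(2\pi)^{-m/2}[e^{-2D^2},1]$. Hence $P_u\sigma$ and $\Phi_{y,u}\sigma$ belong to $\Sigma$ for every $\sigma\ge0$, with ratio at most $e^{2D^2}$ in the Gaussian case.

Fix $0<\eta\le1/(5N)$ and put $L=\lceil\log_2(C_1/\eta)\rceil$. Under Assumption \ref{ass:G} we take $C_1=4D^2+4$ and $\sY_\eta=\{y:\|y^x\|^2\le1/\eta\}$. Under Assumption \ref{ass:L} we take $C_1=4$ and $\sY_\eta=\sY$. A \emph{word} of length $i$ is a sequence $\omega=(y_1,u_1,\dots,y_i,u_i)$, and $\Phi_\omega=\Phi_{y_i,u_i}\cdots\Phi_{y_1,u_1}$. Applying Lemma \ref{lem:halve} along a word gives a rounded update with few possible outputs.

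\begin{lem}\label{lem:round}
Under either assumption, for each word $\omega$ of length $L$ there is a map $\tilde\Phi_\omega:\Sigma\to\Sigma$, Borel in $(\omega,\sigma)$ and computable in $O(Ld^2)$ operations, with two properties.
\begin{enumerate}
\item[(a)] For $F\in\{V,H\}$, $1\le n\le N-L$ and $\sigma\in\Sigma$,
\[
|F_{n+L}(\tilde\Phi_\omega\sigma)-F_{n+L}(\Phi_\omega\sigma)|\le\eta\,[H_{n+L}(\Phi_\omega\sigma)+H_n(\sigma)].
\]
\item[(b)] Let $\sigma^\circ\in\Sigma$. Let $\mathcal O$ be the set of vectors obtained from $\sigma^\circ$ by applying at most $N$ of these maps, with all observations in $\sY_\eta$. Then each $\tilde\Phi_\omega$ takes at most $B$ values on $\mathcal O$, where $B=O(\eta^{-3N_q}J^L)$ does not depend on $\sigma^\circ$, $\omega$ or $\delta$.
\end{enumerate}
\end{lem}

\subsection{Sampling the observations}

Let $g$ be a bounded Borel function on words of a fixed length. Extend it to shorter words by $g(\omega)=\E_\nu\max_ug(\omega,y,u)$, and let $\sT g$ be its value at the empty word. By \eqref{eq:DP}, for words of length $i$,
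\begin{equation}\label{eq:block}
V_n(\sigma)=\sT[\omega\mapsto V_{n+i}(\Phi_\omega\sigma)].
\end{equation}
Gridding the observations, or plain nested sampling, would use $\eta^{-O(L)}$ words for a block of length $L$. The multilevel estimator needs only polynomially many.

\begin{lem}\label{lem:ML}
Fix a word length at most $L$, a number $\zeta\in(0,1]$ and an odd integer $\kappa\ge1$. There is a random list $\xi$ of at most
\[
S=2^{10}\kappa\,(2^{12}|\sU|^4)^L\zeta^{-5}
\]
words, drawn without reference to $g$, and an estimate $\sE(\xi,g)$ that uses only the values of $g$ on $\xi$, such that for every bounded Borel $g$
\[
\mathbb P\big[\,|\sE(\xi,g)-\sT g|>\zeta\sup|g|\,\big]\le e^{-\kappa/8}.
\]
Drawing $\xi$, and computing $\sE$ from these values, take $O(LS)$ operations.
\end{lem}

\subsection{Calculating the value function}

To estimate $V_n(\sigma^\circ)$ to accuracy $\epsilon$, set $\eta=\min\{\epsilon/(5N),\eta_0\}$, where the constant $\eta_0$ is fixed in the proof. Set $\zeta=\eta/(6G^L)$, and let $\kappa$ be the least odd integer with $\kappa\ge1/\eta$. Let $t_j=\min\{n+jL,N\}$, and let $k$ be the first index with $t_k=N$. Block $j$ uses words of length $t_{j+1}-t_j$. Its update is $\Psi^j_\omega=\tilde\Phi_\omega$, except in the last block, where $\Psi_\omega^{k-1}=\Phi_\omega$. One run has three steps.
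\begin{enumerate}
\item Draw independent lists $\xi_0,\dots,\xi_{k-1}$ as in Lemma \ref{lem:ML}.
\item Put $\tilde\Sigma_0=\{\sigma^\circ\}$ and $\tilde\Sigma_{j+1}=\{\Psi^j_\omega\sigma:\omega\in\xi_j,\ \sigma\in\tilde\Sigma_j\}$, removing duplicates. If $|\tilde\Sigma_j|>SB$ for some $j<k$, stop and return $0$.
\item Put $\hat V_k=V_N$. For $j=k-1,\dots,0$ and $\sigma\in\tilde\Sigma_j$, compute
\[
\hat V_j(\sigma)=\sE\big(\xi_j,\ \omega\mapsto\hat V_{j+1}(\Psi^j_\omega\sigma)\big).
\]
Return $\hat V_0(\sigma^\circ)$.
\end{enumerate}

\begin{thm}\label{thm:value}
Under either assumption, let $\delta\le1/2$, $1\le n\le N$, $\sigma^\circ\in\Sigma$ and $\epsilon,\beta\in(0,1/2]$. The median $\hat V$ of $O(\log(1/\beta))$ independent runs satisfies
\[
\mathbb P\big[\,|\hat V-V_n(\sigma^\circ)|>\epsilon H_n(\sigma^\circ)\,\big]\le\beta .
\]
The cost is always $O(d^2(N/\epsilon)^{c'}\log(1/\beta))$, where $c'$ is at most an absolute constant times $N_q+\log(JG|\sU|)$. All samples can be drawn before $\sigma^\circ$ is known.
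\end{thm}

\subsection{Controller synthesis}

The controller stores an independent set of samples for each time step. It follows the filter \eqref{eq:filter}. At time $n$ it estimates $V_{n+1}(\sigma_{n+1}^u)$ for each $u$ by Theorem \ref{thm:value} and applies an input with the largest estimate, breaking ties in a fixed order. Once the samples are drawn, this is a deterministic policy. It solves Problem \ref{prob} with high probability.

\begin{thm}\label{thm:main}
Fix a system and safe set satisfying Assumption \ref{ass:G} or Assumption \ref{ass:L}. There are constants $C,c$ and a randomized algorithm which, given $N\ge1$ and $\epsilon,\beta\in(0,1/2]$, returns a policy $\pi$ and a number $\underline p$ such that, with probability at least $1-\beta$,
\begin{align*}
(1-\epsilon)\,\ps&\le\underline p\le p^N(\pi)\le\ps&&\text{under Assumption \ref{ass:G}},\\
\ps-\epsilon&\le\underline p\le p^N(\pi)\le\ps&&\text{under Assumption \ref{ass:L}}.
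\end{align*}
Running the algorithm and executing $\pi$ on any observation sequence take at most
\[
C\,(N/\epsilon)^c\log(1/\beta)
\]
operations. Under Assumption \ref{ass:G}, $c$ is at most an absolute constant times $r+l+\log|\sU|$, with $r$ as in \eqref{eq:consts}.
\end{thm}

The Lipschitz case also applies to undiscounted additive costs.

\begin{cor}\label{cor}
Suppose that Assumption \ref{ass:L} holds, $\rho(K)=1$, and $T(K|s,u)=1$ for all $s\in K$ and $u$. Fix a stage cost $f:K\times\sU\to[0,1]$ that is Lipschitz in $x$ and can be evaluated in one operation. A policy minimizing $\mathcal J(\pi)=\E^\pi\sum_{n<N}f(s_n,u_n)$ to within $\epsilon$ can be found with probability at least $1-\beta$, and executed, in $(N/\epsilon)^{O(1)}\log(1/\beta)$ operations.
\end{cor}

\begin{remark}
If $\sY$ is finite in Assumption \ref{ass:L}, then $\sT$ can be computed exactly from the list of all words, of which there are at most $(|\sY||\sU|)^L$. The algorithm is then deterministic and still polynomial.
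\end{remark}

\section{Example}\label{sec:ex}

The heated room studied in \cite{LO} has two modes, two inputs, safe interval $[17.5,22]$, and
\[
x_{n+1}=x_n+0.0167\,(6-x_n)+0.8\,q_{n+1}+v_n,\qquad y_n^x=x_n+w_n .
\]
Take unit noise variances and move the origin of $x$ and $y^x$ to $19.75$. Assumption \ref{ass:G} holds with $D=2.8$ and $r=126$, so Theorem \ref{thm:main} gives relative error $\epsilon$ at polynomial cost.

Now add to the mode a hidden bit that never changes and selects one of two ambient temperatures. Filters started from the two values of this bit stay mutually singular forever, so the filter does not forget its prior uniformly. Assumption \ref{ass:G} still holds, with $N_q=4$, and the theorem still applies.

The value of $r$ shows that the proved exponent is far too large for direct use, even in this small example. Theorem \ref{thm:main} is a complexity result, and we report no implementation.

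\section{Conclusion}\label{sec:conc}

For a fixed PODTSHS with finite input set and compact safe set, near optimal safety verification and control take a number of real operations polynomial in the horizon and the inverse accuracy, if randomization is allowed. The error is relative for the Gaussian model and additive for the Lipschitz model. The proof uses the smoothing effect of the transition kernel in place of filter stability. We do not know whether randomization can be avoided for continuous observations, or how small the exponent can be made.

\appendix

We use the following identity, obtained by completing the square. For $0<s<t$ and $a,a'\in\R^l$,
\begin{equation}\label{eq:ratio}
\sup_{y\in\R^l}\frac{\phi(y;a,sI)}{\phi(y;a',tI)}=\Big(\frac ts\Big)^{l/2}\exp\frac{\|a-a'\|^2}{2(t-s)} .
\end{equation}
Taking $s=1-\delta$, $t=2$ and $a'=0$ shows that $\ell\le G$ under Assumption \ref{ass:G}. Thus under either assumption
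\begin{equation}\label{eq:ell}
0\le\ell(y|z)\le G,\qquad\E_\nu\ell(y|z)=1 .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:finite}]
Under Assumption \ref{ass:G}, $p^N(\pi)$ is the integral over $(s_0,\dots,s_N)\in K^{N+1}$ and $(y_1,\dots,y_{N-1})\in\sY^{N-1}$ of
\[
\rho(s_0)\prod_{n=0}^{N-1}\phi(x_{n+1};\mu(x_n,q_{n+1},u_n),I)\,T_q(q_{n+1}|s_n,u_n)\prod_{n=1}^{N-1}Y_q(y_n^q|q_n)\,\phi(y_n^x;\chi(s_n),I).
\]
Fix the observations, and hence the inputs. In $\rho$ and in each Gaussian transition factor, replace the states by the representatives of their cells. The logarithms of the Gaussian densities involved are Lipschitz on $K$, so each factor changes by a ratio between $e^{-C\delta}$ and $e^{C\delta}$. For $s$ in cell $z$ we have $\|\chi(s)-\chi(s_z)\|=O(\delta)$, so \eqref{eq:ratio} gives, for all $y^x$,
\[
e^{-C\delta}\phi(y^x;\chi(s_z),(1-\delta)I)\le\phi(y^x;\chi(s),I)\le e^{C\delta}\phi(y^x;\chi(s_z),(1+\delta)I).
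\]
After these replacements, only $T_q(q_{n+1}|s_n,u_n)$ depends on the position of $x_n$ in its cell $z$. It integrates to $|K_z|t_{u_n}(q_{n+1}|z)$. Therefore
\[
e^{-C_0N\delta}p_\delta^N(\pi)\le p^N(\pi)\le e^{C_0N\delta}p^+(\pi),
\]
where $p^+$ is defined like $p^N_\delta$ with sensor variance $1+\delta$.

It remains to show $p^+(\pi)\le\psd$, which is Blackwell's comparison argument \cite{Blackwell53}. Let $e_1,\dots,e_{N-1}$ be independent with law $\mathcal N(0,2\delta I)$. Let $\pi^e$ be the policy that applies $\pi$ after adding $e_n$ to $y^x_n$. Gaussian convolution gives $p^+(\pi)=\E_e\,p_\delta^N(\pi^e)\le\psd$.

Under Assumption \ref{ass:L}, $p_\delta^N(\pi)$ is the safety probability of the system that, when $s_n$ lies in cell $z$, draws $y_n$ from $Y(\cdot|s_z)$ and $s_{n+1}$ from $T(\cdot|s_z,u_n)$. Start it and the true system at the same state. While their histories agree and remain in $K$, each of these two draws can be coupled to differ with probability at most $h\delta/2$. The safety probabilities thus differ by at most $Nh\delta$.
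\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:value}]
Nonnegativity, monotonicity, homogeneity and subadditivity pass from $V_{n+1}$ to $V_n$ in \eqref{eq:DP}.

Under Assumption \ref{ass:G}, the first part of (b) is \eqref{eq:DP}. By \eqref{eq:ell}, $\Phi_{y,u}\sigma\le GP_u\sigma$ and $P_u\sigma=\E_\nu\Phi_{y',u}\sigma$. Since $V_{n+1}$ is convex,
\[
V_{n+1}(\Phi_{y,u}\sigma)\le GV_{n+1}(P_u\sigma)\le G\,\E_\nu V_{n+1}(\Phi_{y',u}\sigma)\le GV_n(\sigma).
\]
Under Assumption \ref{ass:L}, the columns of $P_u$ sum to at most one, so $\max_u\|\Phi_{y,u}\sigma\|_1\le\sum_z\ell(y|z)\sigma(z)$. Then (b) follows from \eqref{eq:ell}, and $V_n\le H_n$ follows by induction.

For (c), note that $\sigma_n$ depends only on $y_1,\dots,y_{n-1}$. Hence $\E_\nu\max_uV_{n+1}(\sigma^u_{n+1})=\E_\nu V_n(\sigma_n)$ for $n\ge1$, and the sum in \eqref{eq:regret} telescopes to $\max_uV_1(P_u\sigma_0)-p^N_\delta(\pi)$. Its terms are nonnegative, and they all vanish for the policy that always chooses a maximizer. This proves both claims.
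\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:halve}]
\emph{Gaussian model.} Divide $[-D,D]^m$ into $\lceil8\sqrt mD^2\rceil^m$ equal cubes. This partitions $Z_\delta$ into at most $r$ groups $\Gamma$, each lying in one mode and having its points $x_z$ within distance $1/(4D)$ of each other. Choose a cell $z_\Gamma$ in each group. The candidate vectors are obtained by multiplying $\Phi_{y,u}\hat\sigma$ on each group $\Gamma$ by $e^{k_\Gamma b/2}$, with $k_\Gamma\in\{-2,\dots,2\}$. There are at most $5^r$ of them.

Write $\sigma(z)=e^{\theta_z}\hat\sigma(z)$ with $|\theta_z|\le b$. Fix a mode $q'$, and put $a_z=t_u(q'|z)\ell(y|z)\hat\sigma(z)$ and $\mu_z=\mu(x_z,q',u)$. If all $a_z$ vanish, both updates vanish on $q'$, and we take $k_\Gamma=0$ there. Otherwise, for every cell $z'$ of mode $q'$,
\[
\log\frac{(\Phi_{y,u}\sigma)(z')}{(\Phi_{y,u}\hat\sigma)(z')}=\psi(x_{z'}),\qquad
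\psi(x)=\log\frac{\sum_za_z\phi(x;\mu_z,I)e^{\theta_z}}{\sum_za_z\phi(x;\mu_z,I)} .
\]
Clearly $|\psi|\le b$. Let $\E_t$ denote the average over $z$ with weights proportional to $a_z\phi(x;\mu_z,I)e^{t\theta_z}$. Then
\[
\nabla\psi(x)=\E_1\mu_z-\E_0\mu_z=\int_0^1\operatorname{Cov}_t(\mu_z,\theta_z)\,dt .
\]
Since $\|\mu_z\|\le D$, the Cauchy--Schwarz inequality gives $\|\nabla\psi\|\le Db$. So $\psi$ varies by at most $b/4$ on each group. Let $k_\Gamma$ be an integer nearest to $2\psi(x_{z_\Gamma})/b$. Then $|k_\Gamma|\le2$, and $|\psi(x_{z'})-k_\Gamma b/2|\le b/2$ for all $z'\in\Gamma$.

\emph{Lipschitz model.} Form groups in the same way, with diameter at most $1/(4Gh)$. Their number is bounded by a constant $r'$. The candidates are
\[
\Phi_{y,u}\hat\sigma+\frac b{2r'}\sum_\Gamma k_\Gamma P_u(\cdot,z_\Gamma),\qquad k_\Gamma\in\mathbb Z,\quad|k_\Gamma|\le2r'G+1 ,
\]
so $J=\lceil4r'G+3\rceil^{r'}$ suffices. Put $v(z)=\ell(y|z)(\sigma(z)-\hat\sigma(z))$ and $v_\Gamma=\sum_{z\in\Gamma}v(z)$. Then $\|v\|_1\le Gb$ and $\Phi_{y,u}(\sigma-\hat\sigma)=P_uv$. Columns of $P_u$ in the same group differ by at most $1/(4G)$ in $\ell^1$, so
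\[
\Big\|P_uv-\sum_\Gamma v_\Gamma P_u(\cdot,z_\Gamma)\Big\|_1\le b/4 .
\]
Taking $k_\Gamma$ nearest to $2r'v_\Gamma/b$ adds an error of at most $r'\cdot b/(4r')=b/4$.

In both models the rule takes $O(d^2)$ operations, and it is Borel if ties are rounded down.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:round}]
In each model we choose from $\sigma$ an initial pair $(\hat\sigma_0,b_0)$ with $\dist(\sigma,\hat\sigma_0)\le b_0$. We compute the exact updates of $\sigma$ along $\omega$ and apply Lemma \ref{lem:halve} at each step. This gives $\hat\sigma_1,\dots,\hat\sigma_L$ with
\[
\dist(\Phi_\omega\sigma,\hat\sigma_L)\le b_L:=2^{-L}b_0 .
\]
For a given word and initial pair, $\hat\sigma_L$ has at most $J^L$ possible values. For (b) it is therefore enough to count the initial pairs that occur on $\mathcal O$. Note that $N$ and $L$ are both $O(1/\eta)$.

\emph{Gaussian model.} Define the level of mode $q$ by
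\[
\lambda_q(\sigma)=\log\max_{z:q_z=q}\sigma(z)/|K_z| ,
\]
with value $-\infty$ if $\sigma$ vanishes on the mode or the mode has no cells. Take $\hat\sigma_0(z)=|K_z|\exp\lceil\lambda_{q_z}(\sigma)\rceil$ and $b_0=2D^2+2$. This is a valid pair because $\sigma\in\Sigma$. Set $\tilde\Phi_\omega\sigma=\hat\sigma_L$. Since $b_L\le\eta/2$, the density ratio of $\hat\sigma_L$ on each nonzero mode is at most $e^{2D^2+\eta}$, so $\hat\sigma_L\in\Sigma$. Part (a) follows from monotonicity and homogeneity of $V_{n+L}$ and from $e^{\eta/2}-1\le\eta$.

For (b), let $\sigma\in\Sigma$ and $y\in\sY_\eta$. The contribution of mode $q$ to the density of $\Phi_{y,u}\sigma$ at a cell $z'$ of mode $q'$ is
\begin{equation}\label{eq:contrib}
\sum_{z:q_z=q}\phi(x_{z'};\mu(x_z,q',u),I)\;\ell(y|z)\;\frac{\sigma(z)}{|K_z|}\;\big(|K_z|\,t_u(q'|z)\big).
\end{equation}
The first factor lies between two positive constants. The second vanishes on the whole mode if $Y_q(y^q|q)=0$, and otherwise lies in $[e^{-C/\eta},G]$. The third is within a constant factor of $e^{\lambda_q(\sigma)}$. The fourth sums to $\int_{K_q}T_q(q'|x,q,u)\,dx$, which is one of finitely many numbers independent of $\delta$. After enlarging $C$, the sum \eqref{eq:contrib} is thus either zero or within a factor $e^{C/\eta}$ of $e^{\lambda_q(\sigma)}$.

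Summing over $q$, every finite level of $\Phi_{y,u}\sigma$ is within $O(1/\eta)$ of some finite level of $\sigma$. Rounding at the end of a word moves each level by at most one. Hence every finite level of a vector in $\mathcal O$ is within $O(NL/\eta)=O(\eta^{-3})$ of one of the levels of $\sigma^\circ$. There are therefore $O(\eta^{-3N_q})$ initial pairs.

\emph{Lipschitz model.} Set $\tilde\Phi_\omega0=0$. For $\sigma\ne0$ take $\hat\sigma_0=0$ and $b_0=2^{\lceil\log_2\|\sigma\|_1\rceil}$, so that $2b_L\le\eta\|\sigma\|_1$. The positive part $\hat\sigma_L^+$ is also within $b_L$ of the nonnegative vector $\Phi_\omega\sigma$. Let $\tilde\Phi_\omega\sigma=\hat\sigma_L^+$ if $\|\hat\sigma_L^+\|_1\ge b_L$, and let it be zero otherwise. In both cases
\[
\|\tilde\Phi_\omega\sigma-\Phi_\omega\sigma\|_1\le2b_L\le\eta\|\sigma\|_1 .
\]
By Lemma \ref{lem:value}(a), $|V_{n+L}(\sigma')-V_{n+L}(\sigma'')|\le V_{n+L}(|\sigma'-\sigma''|)\le\|\sigma'-\sigma''\|_1$, and the same bound holds for $H_{n+L}$. This proves (a).

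A nonzero output has norm between $2^{-L}\|\sigma\|_1$ and $(G^L+1)\|\sigma\|_1$. So $b_0$ takes $O(NL)=O(\eta^{-2})$ values on $\mathcal O\setminus\{0\}$, which proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:ML}]
We define estimates $X_k(\omega)$ of $g(\omega)$ for $k\ge0$. For a word of full length, let $X_k(\omega)=g(\omega)$. For a shorter word, let
\[
X_k(\omega)=\sum_{j=0}^k16^{j-k}\sum_{i=1}^{16^{k-j}}W_{j,i}.
\]
The $W_{j,i}$ are independent. Each is generated by drawing $y\sim\nu$ and forming
\[
\max_uX_j(\omega,y,u)-\max_uX_{j-1}(\omega,y,u),
\]
with fresh samples in every recursive call. The second maximum is omitted when $j=0$. The words visited do not depend on $g$.

Let $b=\sup|g|$ and $a=|\sU|^{1/2}$. We claim that if $\omega$ is $t$ steps short of full length, then
\begin{equation}\label{eq:rms}
\big(\E|X_k(\omega)-g(\omega)|^2\big)^{1/2}\le b\,(4a)^t2^{-k},
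\end{equation}
and $X_k(\omega)$ evaluates $g$ at no more than $(3|\sU|)^t32^k$ full words. Both claims hold for $t=0$. Assume them for $t-1$, and put $E=b(4a)^{t-1}\ge b$.

Bounding a maximum of squares by their sum shows that $\max_uX_j(\omega,y,u)$ is within $aE2^{-j}$ of $\max_ug(\omega,y,u)$ in $L^2$. The expectations of the $W_{j,i}$ telescope in $j$, so $\E X_k(\omega)=\E\max_uX_k(\omega,y,u)$, and the bias is at most $aE2^{-k}$. The $L^2$ norm of $W_{j,i}$ is at most $3aE2^{-j}$; for $j=0$ we use $aE+b\le3aE$. Hence
\[
\operatorname{Var}X_k(\omega)\le\sum_{j=0}^k16^{j-k}\,9a^2E^24^{-j}\le12a^2E^24^{-k}.
\]
The mean square error is at most $13a^2E^24^{-k}$, which gives \eqref{eq:rms}. The number of evaluations is at most
\[
|\sU|(3|\sU|)^{t-1}\sum_{j=0}^k16^{k-j}(32^j+32^{j-1})\le(3|\sU|)^t32^k .
\]

Take the least $k$ with $(4a)^L2^{-k}\le\zeta/2$, so that $2^k\le4(4a)^L/\zeta$. By Chebyshev's inequality, the estimate at the empty word errs by more than $\zeta b$ with probability at most $1/4$. Let $\sE$ be the median of $\kappa$ independent copies, and let $\xi$ list the full words they visit. Hoeffding's inequality bounds the failure probability by $e^{-\kappa/8}$. The list has at most $\kappa(3|\sU|)^L32^k\le S$ entries, and there are at most $(L+1)S$ recursive calls.
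\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:value}]
We compare one run with an auxiliary computation in which bad estimates are corrected. Put $\Delta_j=5(k-j)\eta$, so $\Delta_j\le\epsilon\le1$. Define random functions $\bar V_j$ on all of $\Sigma$, starting from $\bar V_k=V_N$. For $j<k$ and $\sigma\in\Sigma$, let
\[
g(\omega)=\bar V_{j+1}(\Psi^j_\omega\sigma).
\]
Call $(j,\sigma)$ \emph{bad} if $|\sE(\xi_j,g)-V_{t_j}(\sigma)|>\Delta_jH_{t_j}(\sigma)$. Set $\bar V_j(\sigma)=V_{t_j}(\sigma)$ if the pair is bad, and $\bar V_j(\sigma)=\sE(\xi_j,g)$ otherwise. Then $\bar V_j$ is a Borel function of $\sigma$ and $\xi_j,\dots,\xi_{k-1}$, and for every outcome
\begin{equation}\label{eq:sure}
|\bar V_j-V_{t_j}|\le\Delta_jH_{t_j}\quad\text{on }\Sigma .
\end{equation}

\emph{A fixed pair is rarely bad.} Fix $(j,\sigma)$ and condition on $\xi_{j+1},\dots,\xi_{k-1}$, which fixes $g$. Write $a(\omega)=H_{t_{j+1}}(\Phi_\omega\sigma)$ and $a_0=H_{t_j}(\sigma)$. Iterating Lemma \ref{lem:value}(b) gives $\sT a\le a_0$ and $a\le G^La_0$. By \eqref{eq:sure} and Lemma \ref{lem:round}(a),
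\begin{equation}\label{eq:g}
|g(\omega)-V_{t_{j+1}}(\Phi_\omega\sigma)|\le\Delta_{j+1}a(\omega)+2\eta\,(a(\omega)+a_0).
\end{equation}
In the last block the left side is zero, so \eqref{eq:g} holds there too. The functional $\sT$ is monotone, subadditive and positively homogeneous, and it preserves constants. In particular $|\sT g-\sT g'|\le\sT|g-g'|$. So \eqref{eq:block} and \eqref{eq:g} yield
\[
|\sT g-V_{t_j}(\sigma)|\le(\Delta_{j+1}+4\eta)a_0 .
\]
Since $V\le H$, \eqref{eq:g} also gives $\sup|g|\le6G^La_0$, and thus $\zeta\sup|g|\le\eta a_0$. The list $\xi_j$ is independent of the later lists. By Lemma \ref{lem:ML}, $(j,\sigma)$ is bad with probability at most $e^{-\kappa/8}$.

\emph{The run rarely fails.} The set $\tilde\Sigma_j$ depends only on $\xi_0,\dots,\xi_{j-1}$. Whether a given pair $(j,\sigma)$ is bad depends only on the remaining lists. Hence the probability that, for some $j<k$, the set $\tilde\Sigma_j$ has at most $SB$ elements and contains a $\sigma$ with $(j,\sigma)$ bad is at most $NSBe^{-\kappa/8}$.

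If all sampled observations lie in $\sY_\eta$, Lemma \ref{lem:round}(b) gives $|\tilde\Sigma_j|\le SB$ for all $j<k$, and the run does not stop early. This is automatic under Assumption \ref{ass:L}. Under Assumption \ref{ass:G}, the lists contain at most $NS$ observations. Since $\E_\nu e^{\|y^x\|^2/8}=2^{l/2}$, each lies outside $\sY_\eta$ with probability at most $2^{l/2}e^{-1/(8\eta)}$.

If the run does not stop early and meets no bad pair, backward induction gives $\hat V_j=\bar V_j$ on $\tilde\Sigma_j$. Then \eqref{eq:sure} with $j=0$ is the required error bound. So the failure probability is $O(NSBe^{-1/(8\eta)})$. Because $2^L=O(1/\eta)$,
\[
S=O\big(\eta^{-18-4\log_2|\sU|-5\log_2G}\big),\qquad B=O\big(\eta^{-3N_q-\log_2J}\big),\qquad N\le1/\eta .
\]
We can therefore fix $\eta_0$, depending only on the system and $K$, so that the failure probability is at most $1/4$. Taking the median reduces it to $\beta$.

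\emph{Cost.} Each block computes at most $S^2B$ updates, each in $O(Ld^2)$ operations. Duplicates are removed by lexicographic sorting, keeping a pointer from each pair $(\omega,\sigma)$ to its image. The backward pass takes $O(LS^2B)$ operations per block. There are at most $N$ blocks and $1/\eta=O(N/\epsilon)$, which gives the stated cost. The lists are drawn without reference to $\sigma^\circ$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take $\delta=\epsilon/(4C_0N)$. Use Theorem \ref{thm:value} with accuracy $\epsilon_1=\epsilon/(10N)$ and failure probability $\beta_1=\beta\epsilon_1/(2|\sU|)$. It applies because every $\sigma^u_{n+1}$ lies in $\Sigma$. The controller makes $N|\sU|$ calls, and $d=O((N/\epsilon)^m)$, which proves the cost bound. Under Assumption \ref{ass:G}, each of $m$, $N_q$, $\log J$ and $\log G$ is at most an absolute constant times $r+l$. This gives the bound on $c$.

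Let $A_n=\max_uH_{n+1}(\sigma^u_{n+1})$. For any fixed samples, Lemma \ref{lem:value}(b) gives $\E_\nu A_n\le\E_\nu H_n(\sigma_n)\le\E_\nu A_{n-1}$ for $n\ge1$. Hence $\E_\nu A_n\le A_0$. Here $A_0=\psd$ under Assumption \ref{ass:G}, and $A_0\le1$ under Assumption \ref{ass:L}.

Let $I_n$ be the indicator that some estimate at time $n$ misses its error bound. The bracket in \eqref{eq:regret} is at most $2\epsilon_1A_n+I_nA_n$. Therefore
\[
\psd-p_\delta^N(\pi)\le2N\epsilon_1A_0+X,\qquad X=\sum_{n=0}^{N-1}\E_\nu[I_nA_n],
\]
where $X$ is a function of the stored samples. The samples for time $n$ are independent of the vectors $\sigma^u_{n+1}$, which depend only on the observations and earlier samples. Thus $\E X\le N|\sU|\beta_1A_0$. By Markov's inequality, $X\le N\epsilon_1A_0$ with probability at least $1-\beta/2$.

Let $\bar p$ be the largest of the estimates at time $0$, which needs no observation. With probability at least $1-\beta/2$ we have $I_0=0$. So with probability at least $1-\beta$,
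\begin{equation}\label{eq:final}
p^N_\delta(\pi)\ge\psd-3N\epsilon_1A_0,\qquad|\bar p-\psd|\le\epsilon_1A_0 .
\end{equation}

Under Assumption \ref{ass:G}, set $\underline p=e^{-\epsilon/4}(1-3N\epsilon_1)\bar p/(1+\epsilon_1)$. Theorem \ref{thm:finite} and \eqref{eq:final} give $\underline p\le e^{-\epsilon/4}p^N_\delta(\pi)\le p^N(\pi)$ and
\[
\underline p\ge e^{-\epsilon/4}(1-5N\epsilon_1)\psd\ge e^{-\epsilon/2}(1-\epsilon/2)\ps\ge(1-\epsilon)\ps .
\]
Under Assumption \ref{ass:L}, set $\underline p=\bar p-4N\epsilon_1-\epsilon/4$. The same two results give $\underline p\le p^N(\pi)$ and $\underline p\ge\ps-5N\epsilon_1-\epsilon/2=\ps-\epsilon$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
Let $\theta=\epsilon/N^2$. Add an absorbing state in a new mode outside $K$. From $s\in K$, enter it with probability $\theta f(s,u)$, and otherwise follow $T$. The new system satisfies Assumption \ref{ass:L} with constants independent of $\theta$. Under that assumption, the constants in the preceding proofs depend only on $K$, $N_q$, $|\sU|$, $G$ and $h$, so Theorem \ref{thm:main} applies uniformly in $\theta$. The new safety probability is $\E^\pi\prod_{n<N}(1-\theta f(s_n,u_n))$, which lies between $1-\theta\mathcal J(\pi)$ and $1-\theta\mathcal J(\pi)+\theta^2N^2/2$. A policy that maximizes it to within $\theta\epsilon/2$ therefore minimizes $\mathcal J$ to within $\epsilon/2+\theta N^2/2=\epsilon$.
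\end{IEEEproof}

\begin{thebibliography}{20}
\bibitem{Abate08} A.~Abate, M.~Prandini, J.~Lygeros, and S.~Sastry, ``Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems,'' \emph{Automatica}, vol.~44, no.~11, pp. 2724--2734, 2008.
\bibitem{Abate10} A.~Abate, J.-P. Katoen, J.~Lygeros, and M.~Prandini, ``Approximate model checking of stochastic hybrid systems,'' \emph{European Journal of Control}, vol.~16, no.~6, pp. 624--641, 2010.
\bibitem{Soudjani12} S.~Soudjani and A.~Abate, ``Higher-order approximations for verification of stochastic hybrid systems,'' in \emph{Automated Technology for Verification and Analysis}, 2012.
\bibitem{Ding13} J.~Ding, A.~Abate, and C.~Tomlin, ``Optimal control of partially observable discrete time stochastic hybrid systems for safety specifications,'' in \emph{American Control Conference}, 2013, pp. 6231--6236.
\bibitem{Lesser14} K.~Lesser and M.~Oishi, ``Reachability for partially observable discrete time stochastic hybrid systems,'' \emph{Automatica}, vol.~50, no.~8, pp. 1989--1998, 2014.
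\bibitem{LO} K.~Lesser and M.~Oishi, ``Approximate safety verification and control of partially observable stochastic hybrid systems,'' arXiv:1410.8054, 2014.
\bibitem{Lusena01} C.~Lusena, J.~Goldsmith, and M.~Mundhenk, ``Nonapproximability results for partially observable Markov decision processes,'' \emph{Journal of Artificial Intelligence Research}, vol.~14, pp. 83--103, 2001.
\bibitem{Hsu07} D.~Hsu, W.~S. Lee, and N.~Rong, ``What makes some POMDP problems easy to approximate?'' in \emph{Advances in Neural Information Processing Systems}, 2007.
\bibitem{Saldi17} N.~Saldi, S.~Y\"uksel, and T.~Linder, ``Finite model approximations for partially observed Markov decision processes with discounted cost,'' arXiv:1710.07009, 2017.
\bibitem{Kara24} A.~D. Kara, E.~Bayraktar, and S.~Y\"uksel, ``Near optimal approximations and finite memory policies for POMDPs with continuous spaces,'' arXiv:2410.02895, 2024.
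\bibitem{Lim22} M.~H. Lim, T.~J. Becker, M.~J. Kochenderfer, C.~J. Tomlin, and Z.~N. Sunberg, ``Optimality guarantees for particle belief approximation of POMDPs,'' arXiv:2210.05015, 2022.
\bibitem{Golowich22} N.~Golowich, A.~Moitra, and D.~Rohatgi, ``Planning in observable POMDPs in quasipolynomial time,'' arXiv:2201.04735, 2022.
\bibitem{Dobson26} O.~Dobson, V.~Jog, and C.~H.~M. Shiu, ``Quasipolynomial-time planning for decodable POMDPs,'' arXiv:2611.09778, 2026.
\bibitem{Beck25} C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse, ``Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems,'' \emph{Applied Mathematics \& Optimization}, vol.~91, art.~26, 2025.
\bibitem{EMZ00} M.~Efendiev, A.~Miranville, and S.~Zelik, ``Exponential attractors for a nonlinear reaction-diffusion system in $\R^3$,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~330, pp. 713--718, 2000.
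\bibitem{Liberzon18} D.~Liberzon and S.~Mitra, ``Entropy and minimal bit rates for state estimation and model detection,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~10, 2018.
\bibitem{LeGland04} F.~Le~Gland and N.~Oudjane, ``Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters,'' \emph{Annals of Applied Probability}, vol.~14, no.~1, pp. 144--187, 2004.
\bibitem{Ng00} A.~Y. Ng and M.~I. Jordan, ``PEGASUS: A policy search method for large MDPs and POMDPs,'' in \emph{Uncertainty in Artificial Intelligence}, 2000.
\bibitem{Syed23} Y.~Syed and G.~Wang, ``Optimal randomized multilevel Monte Carlo for repeatedly nested expectations,'' in \emph{International Conference on Machine Learning}, 2023.
\bibitem{Blackwell53} D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Annals of Mathematical Statistics}, vol.~24, no.~2, pp. 265--272, 1953.
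\end{thebibliography}

\end{document}
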